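\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\ul}{\underline}

\begin{document}

\begin{center}
{\Large\textbf{Worst-Case Parallel Complexity of Inference for Partially Observed L\'evy-Process Models}}
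\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many successive rounds of coefficient evaluations are needed, in the worst case, to compute a posterior expectation to accuracy $\varepsilon$ for a partially observed differential equation driven by a square-integrable L\'evy process $X$. The coefficient is bounded and may be degenerate, and the observation densities are Lipschitz and bounded above and below. Fix the number of observations, allow a large fixed power of $1/\varepsilon$ evaluations per round, and let the dimension be at least $\ell^2$, where $\ell=\log(1/\varepsilon)$. For Lipschitz coefficients, order $\ell/\log\ell$ rounds are necessary and sufficient. The leading constant is $\max(1,\alpha)$ for truncated $\alpha$-stable noise and $2$ if there is a Brownian part. For coefficients with two or more bounded derivatives and noise with bounded jumps, the order is $\log\ell$ if $X$ is deterministic, $\sqrt\ell$ if $X$ is random and continuous, and $\ell/\log\ell$ if $X$ has any jumps. For Lipschitz models with a drift term it is $\min(d,\ell/\log\ell)$ in every dimension $d$. We also construct exactly unbiased estimators whose number of rounds has the best rate of tail decay that is possible uniformly in the dimension.
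\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) driven by L\'evy processes are standard models for quantities that move partly by jumps, such as asset prices and insurance reserves. When the solution is seen only through noisy observations, the likelihood is intractable and Bayesian inference rests on simulation. Ruzayqat and Jasra \cite{RJ}, building on \cite{CFJLV}, remove the discretization bias from this computation by randomizing the level of an Euler scheme. A principal motivation is that the resulting corrections can be computed in parallel.

Each correction is nevertheless a sequential recursion, and a parallel job ends only when its slowest replicate does (cf.\ \cite{GH}). With the level probabilities $2^{-3l/2}$ proposed in \cite{RJ}, left untruncated, the slowest of $P$ replicates takes of the order of $P^{2/3}$ consecutive Euler steps. In this article we ask how much sequential work is unavoidable, whatever the method. An algorithm may evaluate the coefficient of the SDE at many points at once, and we count how many such \emph{rounds} it needs.

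Suppose that there are $n$ observations, that the driving process $X$ is square-integrable, and that the observation densities are Lipschitz and bounded above and below. Assume that the rounds are wide enough, and that the dimension exceeds a multiple of $k\log(2kW)$, where $k$ is the number of rounds and $W$ their width. For bounded Lipschitz coefficients and $k\ge n$, we prove that the least worst-case error $e$ satisfies
\[
e^{1/k}\asymp \E|X_{n/k}| .
\]
No regularity of the L\'evy measure is needed. For coefficients with two or more bounded derivatives, and noise with bounded jumps, there are three different regimes. The table gives the order of the number of rounds needed for accuracy $\varepsilon$, when $n$ is fixed, $W=\lceil\varepsilon^{-w}\rceil$ with $w>8$ fixed, $\ell=\log(1/\varepsilon)$ and $d\ge\ell^2$.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $X$ deterministic & $X$ random, continuous & $X$ has jumps\\ \hline
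Lipschitz & $\ell/\log\ell$ & $\ell/\log\ell$ & $\ell/\log\ell$\\ \hline
Smooth, bounded jumps & $\log\ell$ & $\sqrt{\ell}$ & $\ell/\log\ell$\\ \hline
\end{tabular}
\end{center}
Thus smoothness reduces the order for diffusions, while any jump component, however small, removes this gain. We also show that in high dimension order $n$ rounds are needed even for constant accuracy, and we find the dependence on $d$ for Lipschitz models with a drift term. Finally we obtain the optimal rate of tail decay, uniformly in $d$, for the number of rounds of an unbiased estimator with bounded variance. For the noise used in the experiments of \cite{RJ}, this rate is attained with finite expected work, and $P$ replicates finish in $(\frac12+o(1))\log P/\log\log P$ rounds.

Complexity results for L\'evy-driven SDEs \cite{DH,D11} and for exact simulation of diffusions \cite{BJL} concern total work. Parallel-in-time integration has a long history, surveyed in \cite{Gan}. The iterations that we use descend from Picard's method, which is common in parallel sampling \cite{SL,ACV}, from Newton-type methods across time steps \cite{BZ}, and from the tabulation idea of \cite{Nie}. Our contribution on this side is their sharp analysis under L\'evy noise. The closest lower bound that we know is due to Kacewicz \cite{Kac}, who showed that solving an ordinary differential equation in a single round needs a number of evaluations exponential in the dimension. Lower bounds for many rounds are known in convex optimization \cite{Nem}, log-concave sampling \cite{ZWS,Dog} and Hamiltonian simulation \cite{Chia}. From that literature we take the device of hiding random directions that can only be discovered one at a time. The new task is to make a prescribed L\'evy process, possibly without drift, carry a signal of the optimal size along these directions. We know of no earlier many-round lower bound for this problem.

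Section~\ref{sec:model} describes the model and the algorithms allowed. Section~\ref{sec:num} analyses three iterations, and Section~\ref{sec:hard} constructs the hard instances. The estimators are assembled in Section~\ref{sec:method} and the main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples and limitations.

\section{Partially Observed L\'evy-Process Model}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\|\cdot\|_2$ for the $\mathbb L_2$ norm of a random variable. The space $\CC^D$ is identified with $\R^{2D}$, and its inner product is linear in the first argument. For a vector-valued semimartingale $Z$, $[Z]$ is the trace of its quadratic variation. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the law of $X$ and on the numbers $L,A,s$ below. In particular they do not depend on the dimension $d$. The symbol $\asymp$ denotes two-sided bounds with such constants.

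\subsection{Model}

Let $X$ be an $\R^r$-valued L\'evy process with L\'evy measure $\nu$ and Gaussian covariance $\Sigma$. The hidden process in $\R^d$ solves
\begin{equation}\label{eq:sde}
dY_t=f_\theta(Y_{t-})\,dX_t,\qquad Y_0=y_0,
\end{equation}
where $\theta$ has prior $\overline\Pi$ on a space $\Theta$. The observation at time $i\in\{1,\dots,n\}$ has likelihood $G_i^{(\theta)}(Y_i)$. We wish to compute the posterior expectation
\[
\Pi(\varphi)=\frac{\gamma(\varphi)}{\gamma(1)},\qquad
\gamma(\varphi)=\E\,\Phi_\varphi(\theta,Y_{1:n}),\qquad
\Phi_\varphi(\theta,y_{1:n})=\varphi(\theta,y_{1:n})\prod_{i=1}^nG_i^{(\theta)}(y_i).
\]
All functions are jointly measurable. Fix $L>0$ and $A>1$. The following holds throughout.

\begin{ass}\label{ass:main}
\begin{enumerate}[(i)]
\item $X$ is not identically zero and $\E|X_1|^2<\infty$.
\item Each $G_i^{(\theta)}$ is $A$-Lipschitz with values in $[A^{-1},A]$.
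\item $|\varphi|\le1$ and $|\varphi(\theta,y_{1:n})-\varphi(\theta,y'_{1:n})|\le\max_i|y_i-y_i'|$.
\end{enumerate}
\end{ass}

Let $\F_1$ be the class of $L$-Lipschitz maps $f:\R^d\to\R^{d\times r}$ with $\|f\|\le L$. For an integer $s\ge2$, let $\F_s$ be the class of $C^s$ maps with $\|D^if\|\le L$ for $0\le i\le s$. We write $f\in\F_s$ if $f_\theta\in\F_s$ for all $\theta$. No ellipticity is assumed. We say that the model \emph{has a drift term} if $\langle e_0,X_t\rangle=t$ for some $e_0\in\R^r$, so that \eqref{eq:sde} contains a freely chosen term $a_\theta(Y_t)\,dt$.

\subsection{L\'evy Processes}

Write $X_t=bt+M_t$ with $M$ a martingale, and set
\[
m(t)=\E|X_t|,\qquad \overline m(t)=|b|t+\E|M_t| .
\]
Then $m\le\overline m\le3m$, and $\overline m$ is non-decreasing and subadditive. Consequently
\begin{equation}\label{eq:m}
ct\le m(t)\le C\sqrt t\quad(t\le1),\qquad m(t')\asymp m(t)\quad(t\le t'\le2t).
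\end{equation}
We use Davis's inequality with constants independent of the dimension \cite{MR}: every Euclidean martingale $Z$ with $Z_0=0$ satisfies $\E\sup_{u\le t}|Z_u|\asymp\E[Z]_t^{1/2}$. Symmetrization and L\'evy's maximal inequality give $\E\sup_{u\le t}|M_u|\le4\E|M_t|$. Hence, with universal constants,
\begin{equation}\label{eq:qv}
\E[M]_t^{1/2}\asymp\E|M_t| .
\end{equation}

\begin{lem}\label{lem:L1}
There is a universal $C$ such that, for every bounded, adapted, left-continuous matrix process $H$ and all $a\ge0$, $t>0$,
\[
\E\sup_{a\le u\le a+t}\Big|\int_a^uH\,dX\Big|\le C\,m(t)\,\E\sup_{u\le a+t}\|H_u\| .
\]
\end{lem}

\begin{proof}
The drift is covered by $|b|t\le m(t)$. Let $\tau_x=\inf\{u:\|H_u\|>x\}$. By left-continuity, $\|H_u\|\le\int_0^\infty\mathbb I_{\{\tau_x<u\}}\,dx$ for $u>0$. Minkowski's inequality gives
\[
\Big(\int_a^{a+t}\|H\|^2\,d[M]\Big)^{1/2}\le\int_0^\infty\mathbb I_{\{\tau_x<a+t\}}\big([M]_{(\tau_x\vee a)+t}-[M]_{\tau_x\vee a}\big)^{1/2}dx .
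\]
By the strong Markov property, the right side has mean at most $\E[M]_t^{1/2}\,\E\sup_{u\le a+t}\|H_u\|$. Davis's inequality and \eqref{eq:qv} finish the proof.
\end{proof}

\subsection{Parallel Algorithms}

An algorithm knows the law of $X$ and the data $(\Theta,\overline\Pi,y_0,G,\varphi)$, but not $f$. In each round it submits at most $W$ points $(\theta,y)$, chosen measurably from its random seed and the earlier answers. For each point it receives $f_\theta(y)$ and all the derivatives in $y$ that exist there. Random numbers and other computations are free. This model includes particle filters, particle MCMC and multilevel methods built on evaluations of $f$ and its derivatives. Define
\[
e_s(k,n,d,W)=\sup_{\text{data}}\ \inf_{\text{algorithms}}\ \sup_{f\in\F_s}\big\|\text{output}-\Pi(\varphi)\big\|_2 ,
\]
where the algorithms use at most $k\ge1$ rounds of width $W\ge1$. This is non-increasing in $k$. It is non-decreasing in $d$, since one can add unused coordinates.

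\section{Numerical Approximations}\label{sec:num}

In this section $\theta$ is fixed and suppressed.

\subsection{Euler Schemes and Picard Iteration}

For $\delta>0$, let $X^\delta$ be $X$ with its compensated jumps of size at most $\delta$ removed, and let $\sigma_\delta^2=\int_{|x|\le\delta}|x|^2\nu(dx)$. Jensen's inequality gives $\E|X_t^\delta|\le m(t)$, so Lemma~\ref{lem:L1} applies to $X^\delta$ with the same right side. Let $1/h$ be an integer. The time grid is either the regular grid of mesh $h$, or its union with the jump times of $X^\delta$, in the spirit of \cite{DH}. Write $\ul t$ for the last grid point strictly before $t$. The Euler scheme and its Picard iterates are
\[
\Yh_t=y_0+\int_0^tf(\Yh_{\ul u})\,dX^\delta_u,\qquad
\Yh^0\equiv y_0,\qquad \Yh^{j+1}_t=y_0+\int_0^tf(\Yh^j_{\ul u})\,dX_u^\delta .
\]
Each iterate costs one round. Let $Y^j$ be the Picard iterates of \eqref{eq:sde} itself, started from $Y^0\equiv y_0$, and put $Y^\infty=Y$, $\Yh^\infty=\Yh$.

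\begin{lem}\label{lem:euler}
Let $f\in\F_1$ and $\omega=\sup_t\|X^\delta_{t-}-X^\delta_{\ul t}\|_2$. For $0\le j\le\infty$,
\[
\Big\|\sup_{t\le n}|Y^j_t-\Yh_t^j|\Big\|_2\le C^n(\sigma_\delta+\omega).
\]
\end{lem}

\begin{proof}
For $\lambda\ge1$ let $a_j=\sup_{t\le n}e^{-\lambda t}\|\sup_{u\le t}|Y_u^j-\Yh_u^j|\|_2$, which is finite because $f$ is bounded. We have
\[
Y^{j+1}-\Yh^{j+1}=\int f(Y^j_{u-})\,d(X-X^\delta)_u+\int\big[f(Y^j_{u-})-f(\Yh^j_{\ul u})\big]dX_u^\delta
\]
and $\|\Yh^j_{u-}-\Yh^j_{\ul u}\|_2\le L\omega$. Doob's inequality yields $a_{j+1}\le C\sigma_\delta+C\lambda^{-1/2}(a_j+\omega)$, also for $j=\infty$. Choose $\lambda$ with $C\lambda^{-1/2}\le\frac12$ and note that $a_0=0$.
\end{proof}

\begin{prop}\label{prop:picard}
For $f\in\F_1$ and $k\ge1$, we have $\E\sup_{t\le n}|\Yh^k_t-\Yh_t|\le(C\,m(n/k))^k$.
\end{prop}

\begin{proof}
Put $a_j(i)=\E\sup_{t\le in/k}|\Yh^j_t-\Yh_t|$ for $j\ge1$, and $a_0(i)=2$. Since $f$ is $L$-Lipschitz and bounded by $L$, Lemma~\ref{lem:L1} gives, for $i,j\ge1$,
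\[
a_j(i)\le a_j(i-1)+\lambda a_{j-1}(i),\qquad \lambda=C\,m(n/k),
\]
and $a_j(0)=0$. By induction $a_j(i)\le2^{i+1}(2\lambda)^j$. Take $i=j=k$.
\end{proof}

\subsection{A Picard--Newton Iteration}

For smooth coefficients we alternate Picard steps, which have bounded integrands, with Newton steps, which square small errors. Starting from $V^{-1}\equiv y_0$, let
\begin{align*}
U^j_t&=y_0+\int_0^tf(V^{j-1}_{\ul u})\,dX^\delta_u,\\
V^j_t&=y_0+\int_0^t\big[f(U^j_{\ul u})+Df(U^j_{\ul u})(V^j_{\ul u}-U^j_{\ul u})\big]dX^\delta_u .
\end{align*}
Computing $U^J$ takes $2J+1$ rounds. For $a>0$ define
\[
\Lambda_a(k,n)=\begin{cases}
e^{ak}&\text{if }\nu=0,\ \Sigma=0,\\
a\,k^2/n&\text{if }\nu=0,\ \Sigma\neq0,\\
a\,k\log(k/n)&\text{if }\nu\ne0 .
\end{cases}
\]

\begin{prop}\label{prop:newton}
Let $f\in\F_2$, let $X$ have bounded jumps and let $k\ge Cn$. There is $J$ with $2J+1\le k$, not depending on $f$, such that
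\[
\E\Big[1\wedge\sup_{t\le n}|U_t^J-\Yh_t|\Big]\le e^{-\Lambda_c(k,n)} .
\]
\end{prop}

The proof follows all the iterates at once, and abandons a fixed number of them whenever the noise has moved too far. This resembles the greedy partitions of \cite{CLL}.

\begin{proof}
Let $R$ bound the jumps and choose an integer $a$ with $2^{-a}(1+7LR)\le\frac12$. Put $I=\lfloor(k-1)/(2a+2)\rfloor$ and $J=(a+1)I$, so that $I\asymp k$. Let $w_j=2^{-2^j}$, and for $0\le i\le J$ stack the weighted errors into one vector:
\[
\Xi^i=\Big(\frac{U^j-\Yh}{w_{j-i}},\ \frac{V^j-\Yh}{w_{j-i+1}}\Big)_{i\le j\le J}.
\]
Since $w_{j+1}=w_j^2\le w_j/2$, we have $|\Xi^{i+1}|\le\frac12|\Xi^i|$.

The integrand of $U^j-\Yh$ has norm at most $L(2\wedge|V^{j-1}-\Yh|)$. By Taylor's formula, that of $V^j-\Yh$ has norm at most $L|V^j-\Yh|+L|U^j-\Yh|^2$. Both bounds are evaluated at $\ul t$. Use the bound $2L$ for the first component of $\Xi^i$, and $w_{j+1}=w_j^2$ for the quadratic terms. We find $d\Xi^i=H^i\,dX^\delta$, where
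\begin{equation}\label{eq:H}
|\Xi^i_{\ul t}|\le1\quad\Longrightarrow\quad\|H^i_t\|\le4L+3L|\Xi^i_{\ul t}|\le7L .
\end{equation}

Let $\tau_0=0$ and $\tau_{l+1}=\inf\{t\ge\tau_l:|\Xi^{al}_t|\ge1\}$. We claim that $\sup_{t\le\tau_l}|\Xi_t^{al}|\le\frac12$ for $l\le I$. This is clear for $l=0$. If it holds for $l$, then \eqref{eq:H} applies to $\Xi^{al}$ for all $t\le\tau_{l+1}$. Hence $\sup_{t\le\tau_{l+1}}|\Xi^{al}_t|\le1+7LR$, and the choice of $a$ gives the claim for $l+1$. In particular,
\[
\sup_{t\le n}|U_t^J-\Yh_t|\le w_I=2^{-2^I}\qquad\text{on }\{\tau_I>n\}.
\]

It remains to bound $\PP(\tau_I\le n)$. During the gap $\tau_{l+1}-\tau_l$, an integral with integrand bounded by $7L$ passes from norm at most $\frac12$ to norm at least $1$. The following bounds on a gap are conditional on the past at $\tau_l<\infty$.

If $\nu=0$ and $\Sigma=0$, each gap is at least $c$. So $\tau_I>n$ for $k\ge Cn$.

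If $\nu=0$ and $\Sigma\ne0$, then during the gap $|\Xi^{al}|^2$ is a continuous semimartingale whose drift and quadratic variation have rates at most $C$. It must rise by $\frac34$. The exponential martingale inequality gives $\PP(\text{gap}\le t)\le e^{-c/t}$ for $t\le c$. Taking $t=\lambda^{-1/2}$, we get $\E e^{-\lambda\cdot\text{gap}}\le e^{-c\sqrt\lambda}$ for $\lambda\ge C$. Hence $\PP(\tau_I\le n)\le e^{\lambda n-cI\sqrt\lambda}$, which equals $e^{-c^2I^2/(4n)}$ at $\lambda=(cI/2n)^2$.

If $\nu\ne0$, Doob's inequality gives $\PP(\text{gap}\le t)\le Ct$ for all $t$. So $\E e^{-\lambda\cdot\text{gap}}\le C/\lambda$, and the choice $\lambda=I/n$ gives $\PP(\tau_I\le n)\le(Cn/I)^I$.

In each case $2^{-2^I}+\PP(\tau_I\le n)\le e^{-\Lambda_c(k,n)}$ for $k\ge Cn$.
\end{proof}

\subsection{A Tabulated Iteration}

In low dimension one can afford to evaluate $f$ all around the previous iterate. For $\eta,\zeta\in(0,1)$ there is a finite set $\mathcal N\subset\R^d$ with
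\begin{equation}\label{eq:net}
\#\mathcal N\le C(5/\eta)^d\log\frac2{\eta\zeta},\qquad 2\wedge\operatorname{dist}(x,\mathcal N)\le\eta|x|+\zeta\quad(x\in\R^d).
\end{equation}
Indeed, take the origin together with an $(\eta\rho/2)$-net of the ball of radius $\rho$, for each power of two $\rho\in[\zeta,4/\eta]$. Let $T^0\equiv y_0$. In round $j$, evaluate $f$ on $T^{j-1}_t+\mathcal N$ for all grid times $t$. Then compute $T^j$ by the Euler recursion, replacing $f(T^j_t)$ by the value at the point of $T^{j-1}_t+\mathcal N$ nearest to $T^j_t$.

\begin{prop}\label{prop:table}
For $f\in\F_1$ and $k\ge Cn$, we have $\E\sup_{t\le n}|T^k_t-\Yh_t|\le(C\eta\,m(n/k))^k+4^k\zeta$.
\end{prop}

\begin{proof}
By \eqref{eq:net}, the integrand of $T^j-\Yh$ has norm at most $L(2|T^j-\Yh|+\eta|T^{j-1}-\Yh|+\zeta)$, evaluated at $\ul t$. Let $a_j(i)=\E\sup_{t\le in/k}|T^j_t-\Yh_t|$, so that $a_0(i)\le a_0(k)\le Cn$ for $i\le k$. Apply Lemma~\ref{lem:L1}. For $k\ge Cn$ the term in $a_j(i)$ can be moved to the left, giving
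\[
a_j(i)\le2a_j(i-1)+\lambda\eta\,a_{j-1}(i)+\zeta,\qquad\lambda=C\,m(n/k)\le\tfrac14 .
\]
By induction $a_j(i)\le4^i\big((2\lambda\eta)^ja_0(k)+\zeta\big)$. Take $i=j=k$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

Throughout this section $K=k+1$.

\subsection{Hidden Families}

\begin{definition}\label{def:family}
A \emph{$(k,p,q)$-family in $\F_s$} consists of a random element $v=(v_1,\dots,v_K)$, coefficients $f^{v,0},f^{v,1}\in\F_s$, closed sets $\A_1,\dots,\A_k\subset\R^d$ depending on $v$, and a fixed orthogonal projection $O$, with the following properties.
\begin{enumerate}[(i)]
\item $\PP(y\in\A_j\mid v_{1:j-1})\le p$ for every $y$ and $j\le k$.
\item For each $j\le k$ there is a function $f^{(j)}$ on $\R^d$, depending only on $v_{1:j}$, that agrees with both $f^{v,0}$ and $f^{v,1}$ outside $\A_j\cup\dots\cup\A_k$.
\item For every $v$ and $\varsigma\in\{0,1\}$, the solution with coefficient $f^{v,\varsigma}$ and $y_0=0$ satisfies $\E[1\wedge|OY_n|]=\varsigma q$.
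\end{enumerate}
\end{definition}

To such a family we attach the following inference problem. Take $\Theta=\{0,1\}$ with the uniform prior, $\varphi=\theta$, $f_0=0$ and $f_1=f^{v,\varsigma}$. Let $G_i=1$ for $i<n$ and $G_n(y)=1+a(1\wedge|Oy|)$, where $a=1\wedge(A-1)$. Then $\Pi(\varphi)=(1+a\varsigma q)/(2+a\varsigma q)$. Its two possible values differ by at least $aq/6$.

\begin{lem}\label{lem:hide}
Run an algorithm with $k$ rounds of width $W$ on $\varsigma=0$ and on $\varsigma=1$, with the same $v$ and the same seed. The two runs coincide with probability at least $1-k^2Wp$. In particular, $e_s(k,n,d,W)\ge cq$ if $k^2Wp\le\frac12$.
\end{lem}

\begin{proof}
Consider a third run in which the queries of round $j$ with $\theta=1$ are answered using $f^{(j)}$. Its queries in round $j$ depend only on the seed and $v_{1:j-1}$. By (i), the probability that one of them lies in $\A_j\cup\dots\cup\A_k$ is at most $kWp$. If this happens in no round, then (ii) and induction on $j$ show that all three runs coincide. This includes the derivatives, because the sets are closed. When the runs coincide, one of the two errors is at least $aq/12$. Averaging over $v$ gives the last claim.
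\end{proof}

\subsection{Chains}

Fix a smooth non-decreasing function $\varrho$ with $\varrho=1$ on $[0,1]$ and $\varrho(t)=\sqrt t$ for $t\ge4$. On any Euclidean space let $\Psi(x)=x/\varrho(|x|^2)$. Then $\Psi$ is the identity on the unit ball, $|\Psi|\le2$, and $|\Psi(x)|\ge\frac12$ for $|x|\ge1$. Its derivatives of each order are bounded independently of the dimension.

Let $\xi=\langle e,X\rangle$ be a coordinate of $X$ or its negative. A \emph{chain} is a system in $\CC^K$ of the form
\begin{gather*}
dz_t=\kappa\Psi(F(z_{t-}))\,d\xi_t,\qquad z_0=0,\\
F^1(z)=g_0\,u(z^1),\qquad F^{j+1}(z)=g_j(z^j)\,u(z^{j+1})\quad(1\le j\le k),
\end{gather*}
where $g_0\in(0,1]$ is a constant. The chain is \emph{linear} if $u=1$ and $g_j(z)=z$. It is \emph{smooth} if $g_j(z)=a_j^s\,g(z/a_j)$ with $a_j\in(0,1]$, where $g$ and $u$ are smooth with bounded derivatives of orders $0,\dots,s$ and $g$ vanishes on the unit disc. Its \emph{signal} is $q=\E[1\wedge|z^K_n|]$.

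\begin{lem}\label{lem:embed}
There is $\kappa\in(0,1]$, depending only on $L,s,g,u$, with the following property. For every $D\ge2$, a chain with signal $q>0$ yields a $(k,2^{1-D},q')$-family in dimension $2DK$, with $q'\ge q/2$ not depending on $D$. The family lies in $\F_1$ if the chain is linear and in $\F_s$ if it is smooth.
\end{lem}

\begin{proof}
Let $v_1,\dots,v_K$ be independent and uniform on the unit sphere of $\CC^D$. For $y=(y^1,\dots,y^K)\in(\CC^D)^K$ put $z^j=\langle y^j,v_j\rangle$ and $y^j_\perp=y^j-z^jv_j$. For $1\le j\le k$ define the gate
\[
\Gamma_j(y)=z^j\Big(1-\frac{|y^j_\perp|+\epsilon}{|z^j|}\Big)_+\quad\text{(linear)},\qquad
\Gamma_j(y)=g_j(z^j)\,\chi\big(|y^j_\perp|^2/a_j^2\big)\quad\text{(smooth)}.
\]
Here $\epsilon>0$, and $\chi$ is smooth with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $\Gamma_0=g_0$. Let $\mathbf F(y)$ have $j$th block $\Gamma_{j-1}(y)u(z^j)v_j$, with the last block multiplied by $\varsigma$. Set $f^{v,\varsigma}=\kappa\Psi(\mathbf F)e^{\top}$.

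In the linear case each gate is $\sqrt2$-Lipschitz in $y^j$. In the smooth case its derivatives up to order $s$ are bounded uniformly in $a_j$ and $D$. Each block of $\mathbf F$ depends on at most two adjacent blocks of $y$. Hence the Lipschitz constant of $\mathbf F$, respectively its derivatives of orders $1,\dots,s$, are bounded independently of $K$ and $D$. By the chain rule, $f^{v,\varsigma}$ lies in the stated class for small $\kappa$.

Let $\A_j$ be the support of $\Gamma_j$. On it, $y^j\ne0$ and $|z^j|^2\ge|y^j|^2/2$. For fixed $y^j\neq0$, the ratio $|z^j|^2/|y^j|^2$ has the $\mathrm{Beta}(1,D-1)$ law. This gives (i) with $p=2^{1-D}$. For (ii), define $f^{(j)}$ by setting $\Gamma_j,\dots,\Gamma_k$ to zero.

Let $O$ project onto the last block. If $\varsigma=0$, this block stays at zero. If $\varsigma=1$, the solution is $(z_t^jv_j)_{j\le K}$, where $z$ solves the chain, with $g_j(z)=z(1-\epsilon/|z|)_+$ in the linear case. As $\epsilon\to0$ these coefficients converge uniformly, with a common Lipschitz constant. So the signal converges to $q$, and a small $\epsilon$ gives (iii).
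\end{proof}

\begin{prop}\label{prop:linear}
For $k\ge n$ there is a linear chain with signal at least $(c\,m(n/k))^k$.
\end{prop}

\begin{proof}
Define the iterated integrals $I_0=1$, $I_{i+1}(t)=\int_0^tI_i(u-)\,d\xi_u$. Call a path of $\xi$ on $[0,t]$ \emph{tame} if $\sum_{i\ge0}\sup_{u\le t}|I_i(u)|\le B$, where $B>1$ is a constant to be chosen.

Suppose first that $X$ is not deterministic, and let $t\le1$. Choose the coordinate $\xi$ that maximizes $\E|\xi_t-\E\xi_t|$, and let $\xi'$ be an independent copy. Subadditivity gives $\E|M_t|\ge ct$, so $\E|\xi_t-\xi'_t|\ge c\,m(t)\ge ct$. By Doob's inequality and induction, $\|\sup_{u\le t}|I_i(u)|\|_2^2\le(Ct)^i/i!$. Hence a path fails to be tame with probability at most $Ct/(B-1)^2$. By Cauchy--Schwarz, such paths contribute at most $Ct/(B-1)$ to $\E|\xi_t-\xi'_t|$. For a large constant $B$ we obtain
\begin{equation}\label{eq:tame}
\E\big[|\xi_t-\xi_t'|\,;\ \xi\text{ and }\xi'\text{ are tame}\big]\ge c\,m(t).
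\end{equation}

Cut $[0,n]$ into $K$ windows of length $t=n/K$, and let $I^{(l)}_i$ be the iterated integrals of the increments of $\xi$ over window $l$. Chen's identity, which follows from the definition by induction, states that
\begin{equation}\label{eq:chen}
I_i(n)=\sum_{i_1+\dots+i_K=i}\ \prod_{l=1}^KI^{(l)}_{i_l},
\end{equation}
and likewise at intermediate times. On the event $\mathcal T$ that all windows are tame, we therefore have $\sum_i|I_i(u)|\le B^K$ for all $u\le n$. Take $g_0=B^{-K}$. On $\mathcal T$ the argument of $\Psi$ then never leaves the unit ball, so $z^j=g_0\kappa^jI_j$ and $|z^K_n|\le1$. Thus
\[
q\ge(\kappa/B)^K\,\E\big[|I_K(n)|;\mathcal T\big].
\]

We isolate one term of \eqref{eq:chen}, as in Hoeffding's decomposition. For $S\subset\{1,\dots,K\}$, let $\xi^S$ use the increments of $\xi'$ on the windows in $S$ and those of $\xi$ elsewhere. It has the same law as $\xi$. In an alternating sum over $S$, every term of \eqref{eq:chen} with some $i_l=0$ cancels. For $i=K$ only $i_1=\dots=i_K=1$ remains, so
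\[
\sum_S(-1)^{\#S}I_K(n;\xi^S)=\prod_{l=1}^K\big(I_1^{(l)}(\xi)-I_1^{(l)}(\xi')\big).
\]
Take absolute values and integrate over the event that all $2K$ windows are tame. By independence and \eqref{eq:tame}, $2^K\E[|I_K(n)|;\mathcal T]\ge(c\,m(t))^K$. Hence $q\ge(c\,m(n/K))^K$.

If $X$ is deterministic, take $\xi_t=\mu t$ with $\mu>0$ and $B=e^\mu$. All windows are tame and $I_K(n)=(\mu n)^K/K!\ge(\mu n/K)^K$, so the same bound holds. Finally, \eqref{eq:m} gives $m(n/K)\asymp m(n/k)$ and $m(n/K)\ge c/K\ge c2^{-k}$. So $K$ can be replaced by $k$ after decreasing $c$.
\end{proof}

The linear chain relies on gates that respond at every scale, which smooth gates cannot do. When $X$ is random, the smooth chains below keep a signal of constant size, and use the noise to push it forward.

\begin{prop}\label{prop:smooth}
Let $s\ge2$.
\begin{enumerate}[(i)]
\item If $k\le cn$, there is a smooth chain with signal at least $c$.
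\item If $X$ has bounded jumps and $k\ge3n$, there is a smooth chain with signal at least $e^{-\Lambda_C(k,n)}$.
\end{enumerate}
The functions $g$ and $u$ do not depend on $k$ or $n$.
\end{prop}

\begin{proof}
For $a\ge1$ fix a smooth $\chi_a:\R\to[0,1]$ that equals $0$ on $(-\infty,a]$ and $1$ on $[a+1,\infty)$. In Steps 1--3, $g_0=1$ and all $a_j=1$.

\emph{Step 1: a chain driven by quadratic variation.} Let $\xi$ be non-deterministic, and take
\[
g(z)=\chi_2(|1+z|),\qquad u(z)=\mathrm i\,(1+z)\big(1-\chi_3(|1+z|)\big).
\]
Put $w^j=1+z^j$. The coefficient $\Psi^j=\Psi^j(F(z_-))$ is a real multiple of $\mathrm iw^j_-$. As for any tangential motion, It\^o's formula gives
\[
d|w^j|^2=\kappa^2|\Psi^j|^2\,d[\xi].
\]
So $|w^j|$ is non-decreasing from $1$, and it can change only when $|w^j_-|<4$. Let $Q_t$ be the continuous part of $[\xi]_t$ plus $\sum_{t'\le t}1\wedge|\Delta\xi_{t'}|^2$. Since $\kappa^2|\Psi^j|^2\le4$, we have $d(20\wedge|w^j|^2)\ge\kappa^2|\Psi^j|^2\,dQ$.

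Suppose that some $|w^j_n|<3$. Then at every earlier time the first $j$ with $|w^j|<3$ has $|F^j|\ge1$, so $|\Psi(F)|\ge\frac12$. Summing over $j$ gives $20K\ge\kappa^2Q_n/4$. Therefore $|z^K_n|\ge2$ whenever $Q_n>80K/\kappa^2$. The mean of $Q_n$ is a positive multiple of $n$ and its variance is at most $Cn$. By the Paley--Zygmund inequality, $\PP(Q_n\ge cn)\ge c$. This proves (i) for non-deterministic $X$.

\emph{Step 2: a chain driven by displacement.} Take $g(z)=\chi_1(\operatorname{Re}z)$ and $u(z)=1-\chi_2(\operatorname{Re}z)$. Then all $z^j$ are real and all $F^j\ge0$. Suppose that, under a law $\QQ$, $\xi$ is a L\'evy process with mean rate $\mu>0$ and jumps bounded by $R$. A component freezes once it reaches $[3,\infty)$, so $z^j\le R':=3+2R$.

Let $\tau$ be the first time at which all $z^j\ge2$. Before $\tau$, the first $j$ with $z^j<2$ has $F^j=1$, so $\sum_j\Psi^j(F)\ge|\Psi(F)|\ge\frac12$. Optional stopping gives
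\[
R'K\ge\E_\QQ\sum_jz^j_{\tau\wedge n}\ge\tfrac12\kappa\mu\,\E_\QQ[\tau\wedge n].
\]
If $\mu\ge\mu_*:=4R'K/(\kappa n)$, it follows that $\QQ(\tau\le n)\ge\frac12$. As $z^K$ is a $\QQ$-submartingale, $\E_\QQ(z_n^K)_+\ge\E_\QQ(z^K_{\tau\wedge n})_+\ge1$. Hence
\begin{equation}\label{eq:Q}
\E_\QQ\big[1\wedge|z_n^K|\big]\ge1/R' .
\end{equation}
For deterministic $X$, take $\xi_t=\mu t$ with $\mu>0$ and $\QQ=\PP$. This completes (i).

\emph{Step 3: change of measure.} Let $k\ge3n$, so that $\mu_*\le Ck/n$. We choose $\QQ\ll\PP$ on $[0,n]$ with mean rate at least $\mu_*$, and bound its relative entropy $\mathcal H$. If $\nu=0$ and $\Sigma\ne0$, choose $\xi$ with a Brownian part and shift its drift. Girsanov's theorem gives $\mathcal H\le Ck^2/n$. If $\nu\ne0$, choose $\xi$ whose L\'evy measure gives mass $\lambda_0>0$ to some $[x_0,R]$ with $x_0>0$. Multiply the rate of these jumps by a suitable $\lambda\in[1,Ck/n]$. Then
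\[
\mathcal H=n\lambda_0(\lambda\log\lambda-\lambda+1)\le Ck\log(k/n).
\]
Apply the data-processing inequality to a coin with success probability $1\wedge|z^K_n|$. With \eqref{eq:Q}, it gives $\mathcal H\ge(1/R')\log(1/q)-\log2$. This proves (ii) for non-deterministic $X$.

\emph{Step 4: deterministic noise.} Let $\xi_t=\mu t$ with $\mu>0$. Take $u=1$, $g(z)=\chi_1(\operatorname{Re}z)$ and
\[
a_0=\tfrac12,\qquad g_0=a_0^s,\qquad a_{j+1}=(1\wedge\kappa\mu)\,a_j^s/(2K).
\]
Then $|F|\le\sum_ja_j\le1$ and every $z^j$ is non-decreasing. By induction, $z^j_t\ge2a_j$ for $t\ge j/K$. So $q\ge a_K$, and $\log(1/a_K)\le Cs^K\log(2K)\le e^{Ck}$.
\end{proof}

\subsection{Models with a Drift Term}

A drift term provides a clock, which allows the hidden directions to share coordinates.

\begin{prop}\label{prop:clock}
Suppose that the model has a drift term.
\begin{enumerate}[(i)]
\item For $s\ge1$, $k\le cn$ and $D\ge2$, there is a $(k,2^{1-D},1)$-family in $\F_s$ in dimension $4D+2$.
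\item For $n\le k\le d/8$ and $\eta\in(0,1)$, there is a $(k,\eta^{d/2},q)$-family in $\F_1$ in dimension $d$, with $q\ge(c\eta\,m(n/k))^k$.
\end{enumerate}
\end{prop}

\begin{proof}
Both constructions have a clock coordinate $x$, with $dx=\kappa\,dt$, and a real output coordinate $o$, onto which $O$ projects. Fix a smooth $\psi:\R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$. In both cases $\A_j$ is the support of a gate $\Gamma_j$, and $f^{(j)}$ is obtained by setting $\Gamma_j,\dots,\Gamma_k$ to zero.

(i) Use two registers $y^0,y^1\in\CC^D$, with indices read modulo $2$, and independent uniform unit vectors $v_j$. Let $\Gamma_0=1$. For $j\ge1$ let $\Gamma_j$ be a fixed smooth function of $|y^j-v_j|$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $0\le j<k$, stage $j$ adds
\[
\kappa\,\psi(x/12-j)\,\Gamma_j\,\Psi(v_{j+1}-y^{j+1})
\]
to the drift of $y^{j+1}$. The drift of $o$ is $\varsigma\kappa\,\psi(x/12-k)\Gamma_k$. At most one stage is active at each $x$, so the coefficient lies in $\F_s$ for small $\kappa$. On $\A_j$ we have $y^j\neq0$ and $|\langle y^j,v_j\rangle|^2\ge|y^j|^2/2$, which gives $p=2^{1-D}$.

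The registers stay in the unit ball, and $y^j$ does not move during stage $j$. If $\Gamma_j=1$, this stage brings $y^{j+1}$ within $2e^{-3}<\frac14$ of $v_{j+1}$. By induction every gate is open during its stage. So $o_n\ge6$ if $\varsigma=1$ and $12K\le\kappa n$.

(ii) Let $y\in\R^{d-2}$ and let $v_1,\dots,v_K$ be a uniformly random orthonormal frame. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Put $\Gamma_0=1/K$ and
\[
\Gamma_j=K^{-1}\wedge\big(\eta|\langle y,v_j\rangle|-|P_{j+1}y|-\epsilon\big)_+,\qquad\psi_j=\psi\Big(\frac{Kx}{\kappa n}-j\Big),
\]
and consider
\[
dy=\kappa^2\sum_{j=0}^{k-1}\psi_j\Gamma_jv_{j+1}\,d\xi,\qquad do=\varsigma\kappa^2\psi_k\Gamma_k\,d\xi .
\]
Since $\Gamma_j\le1/K$, the coefficient is bounded by $C\kappa$ and is $C\kappa$-Lipschitz. It lies in $\F_1$ for small $\kappa$. On $\A_j$ we have $P_{j-1}y\ne0$ and $|P_{j+1}y|\le\eta|P_{j-1}y|$. Given $v_{1:j-1}$, the ratio $|P_{j+1}y|^2/|P_{j-1}y|^2$ has the $\mathrm{Beta}((d-3-j)/2,1)$ law. So the conditional probability of $y\in\A_j$ is at most $\eta^{d-3-j}\le\eta^{d/2}$.

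By continuity it suffices to bound the signal at $\epsilon=0$. During stage $j$, $P_{j+1}y=0$ and $\Gamma_j$ has a constant value $\Gamma_j^*$. The variables $\Delta_j=\int\psi_j\,d\xi$ are i.i.d., and
\[
\Gamma^*_{j+1}=K^{-1}\wedge\big(\eta\kappa^2\Gamma_j^*|\Delta_j|\big)\ge\eta\kappa^2\Gamma_j^*(1\wedge|\Delta_j|).
\]
Hence $q\ge K^{-1}\eta^k\big(\kappa^2\E[1\wedge|\Delta_0|]\big)^K$. Let $t=n/(2K)$. If $X$ is deterministic, take $\xi$ to be time, so that $\Delta_0\ge t\ge c\,m(t)$. Otherwise take $\xi$ as in \eqref{eq:tame}, and resample its increments on the middle half of the window, where $\psi_0=1$. As tame increments are bounded by $B$, this gives
\[
2\,\E[1\wedge|\Delta_0|]\ge\E[1\wedge|\xi_t-\xi'_t|]\ge c\,m(t).
\]
The bound on $q$ now follows from \eqref{eq:m}.
\end{proof}

\section{Overall Methodology}\label{sec:method}

Our first estimator uses a fixed number of rounds.

\begin{algo}[Estimator of $\Pi(\varphi)$ in $k$ rounds]\label{alg:fixed}\leavevmode
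\begin{enumerate}
\item \textbf{Input:} integers $k,N\ge1$ and one of the three iterations of Section~\ref{sec:num}. If $N<n$, return $0$.
\item Take the regular grid with $h=1/\lfloor N/n\rfloor$, and $\delta>0$ with $\sigma_\delta^2\le h$.
\item For $i=1,\dots,N$, independently and side by side, draw $\theta^i\sim\overline\Pi$ and a copy of $X^\delta$. Run the iteration to obtain $\widetilde Y^i$, which is $\Yh^k$, $U^J$ or $T^k$.
\item \textbf{Output:} $\sum_i\Phi_\varphi(\theta^i,\widetilde Y^i_{1:n})\big/\sum_i\Phi_1(\theta^i,\widetilde Y^i_{1:n})$.
\end{enumerate}
\end{algo}

The width is at most $N^2$, or $N^2\,\#\mathcal N$ for the tabulated iteration.

\begin{lem}\label{lem:ratio}
If $\E[1\wedge\sup_{t\le n}|\widetilde Y_t-\Yh_t|]\le\rho$ for every $\theta$, then Algorithm~\ref{alg:fixed} has root mean square error at most $C^n(\rho+N^{-1/2})$.
\end{lem}

\begin{proof}
The case $N<n$ is trivial. Otherwise $h\le2n/N$ and $\omega\le C\sqrt h$. The functions $\Phi_\varphi$ and $\Phi_1$ are bounded by $A^n$ and are $C^n$-Lipschitz in $\max_i|y_i|$. By Lemma~\ref{lem:euler}, their sample means are within $C^n(\rho+N^{-1/2})$ of $\gamma(\varphi)$ and $\gamma(1)$ in $\mathbb L_2$. The claim follows because $\Phi_1\ge A^{-n}$ and $|\Pi(\varphi)|\le1$.
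\end{proof}

The second estimator is the single-term randomization of \cite{McL,RG}, applied to the number of rounds.

\begin{algo}[Randomized number of rounds]\label{alg:random}\leavevmode
\begin{enumerate}
\item \textbf{Input:} random variables $Z_k$, $k\ge1$, with $Z_k$ computable in $k$ rounds, and positive bounds $b_k\ge\|Z_k\|_2$ with $\sum_kk^2b_k^2<\infty$.
\item Draw an independent $\K$ with $\PP(\K=k)=p_k\propto k^2b_k^2$.
\item \textbf{Output:} $Z_\K/p_\K$.
\end{enumerate}
\end{algo}

The output has second moment at most $\sum_kk^{-2}\sum_kk^2b_k^2$, and its mean is $\sum_k\E Z_k$.

\begin{rem}
The arithmetic between rounds is a prefix sum for a Picard step, and a prefix composition of affine maps for a Newton step. Both have depth logarithmic in the number of grid points. For the tabulated iteration only the evaluations of $f$ are parallel.
\end{rem}

\section{Main Theoretical Results}\label{sec:main}

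Assumption~\ref{ass:main} is in force. Set
\[
d_*(k,W)=2(k+1)\lceil\log_2(4k^2W)\rceil .
\]
Take $D=\lceil\log_2(4k^2W)\rceil$ in Lemma~\ref{lem:embed} and apply Lemma~\ref{lem:hide}. This shows that a chain with signal $q$ forces an error of at least $cq$ whenever $d\ge d_*(k,W)$.

\begin{theorem}[Lipschitz coefficients]\label{thm:lip}
Let $k\ge n$. For all $d$ and $W$,
\[
e_1(k,n,d,W)\le\big(C\,\E|X_{n/k}|\big)^k+C^nW^{-1/4}.
\]
If $d\ge d_*(k,W)$, then $e_1(k,n,d,W)\ge\big(c\,\E|X_{n/k}|\big)^k$.
\end{theorem}

\begin{proof}
For the upper bound, combine Proposition~\ref{prop:picard} and Lemma~\ref{lem:ratio} with $N=\lfloor\sqrt W\rfloor$, and use $C^n\le C^k$. The lower bound follows from Proposition~\ref{prop:linear}.
\end{proof}

\begin{theorem}[Smooth coefficients]\label{thm:smooth}
Let $s\ge2$, let $X$ have bounded jumps and let $k\ge Cn$. For all $d$ and $W$,
\[
e_s(k,n,d,W)\le e^{-\Lambda_c(k,n)}+C^nW^{-1/4}.
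\]
If $d\ge d_*(k,W)$, then $e_s(k,n,d,W)\ge e^{-\Lambda_C(k,n)}$.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:newton} in Lemma~\ref{lem:ratio}, with $N=\lfloor\sqrt W\rfloor$. When $k/n$ exceeds a large constant, the factor $C^n$ in front of $e^{-\Lambda_c}$ is absorbed by halving $c$. The lower bound follows from Proposition~\ref{prop:smooth}(ii).
\end{proof}

\begin{theorem}[Number of observations]\label{thm:n}
Let $s\ge1$ and $k\le cn$. Then $e_s(k,n,d,W)\ge c$ if $d\ge d_*(k,W)$. If the model has a drift term, the condition $d\ge C\log(2kW)$ suffices.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:smooth}(i) and $\F_2\subset\F_1$. The second follows from Proposition~\ref{prop:clock}(i) and Lemma~\ref{lem:hide}.
\end{proof}

\begin{theorem}[Dimension]\label{thm:dim}
If $Cn\le k\le d$, then
\[
e_1(k,n,d,W)\le\big(C\,W^{-1/(8d)}\,\E|X_{n/k}|\big)^k+C^nW^{-1/8}.
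\]
If the model has a drift term and $n\le k\le d/8$, then
\[
e_1(k,n,d,W)\ge\big(c\,W^{-2/d}\,\E|X_{n/k}|\big)^k .
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume that $W$ exceeds a large constant. Let $\eta=5W^{-1/(8d)}$. If $\eta\ge1$, Theorem~\ref{thm:lip} gives the claim. Otherwise $4^k\le5^d\le W^{1/8}$. With $\zeta=W^{-1/4}$, \eqref{eq:net} gives $\#\mathcal N\le CW^{1/8}\log W\le W^{1/2}$. Apply Proposition~\ref{prop:table} and Lemma~\ref{lem:ratio} with $N=\lfloor W^{1/4}\rfloor$.

For the lower bound, apply Proposition~\ref{prop:clock}(ii) and Lemma~\ref{lem:hide} with $\eta=(2k^2W)^{-2/d}\ge cW^{-2/d}$.
\end{proof}

In the rest of this section $n$ is fixed, and constants may also depend on $n$ and on the exponent $w$ below.

\begin{cor}\label{cor:rounds}
Fix $w>8$. Let $\ell=\log(1/\varepsilon)$, and let $k_s(\varepsilon,d)$ be the least $k\ge1$ with $e_s(k,n,d,\lceil\varepsilon^{-w}\rceil)\le\varepsilon$. The following hold as $\varepsilon\to0$.
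\begin{enumerate}[(i)]
\item If $d\ge\ell^2$, then $k_1\asymp\ell/\log\ell$. If also $m(t)=t^{1/\alpha_*+o(1)}$ as $t\to0$, then $k_1=(\alpha_*+o(1))\,\ell/\log\ell$.
\item Let $d\ge\ell^2$, $s\ge2$, and let the jumps be bounded. Then $k_s\asymp\log\ell$ if $\nu=0$ and $\Sigma=0$; $k_s\asymp\sqrt\ell$ if $\nu=0$ and $\Sigma\ne0$; and $k_s\asymp\ell/\log\ell$ if $\nu\ne0$.
\item If the model has a drift term, then $k_1\asymp d\wedge(\ell/\log\ell)$ uniformly in $d\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}
With $W=\lceil\varepsilon^{-w}\rceil$ we have $C^nW^{-1/8}=o(\varepsilon)$. Also $d_*(k,W)=o(\ell^2)$ for $k=O(\ell/\log\ell)$. Parts (i) and (ii) follow by inverting Theorems~\ref{thm:lip} and~\ref{thm:smooth}, using \eqref{eq:m}. For the leading constant in (i), both $(c\,m(n/k))^k$ and $(C\,m(n/k))^k$ equal $\exp\{-(1/\alpha_*+o(1))k\log k\}$.

For (iii), Theorem~\ref{thm:lip} gives $k_1\le C\ell/\log\ell$ in every dimension. Theorem~\ref{thm:dim} with $k=d$ gives $k_1\le d$ for $d\ge C$, and monotonicity covers smaller $d$. Conversely, let $k=\lfloor c(d\wedge(\ell/\log\ell))\rfloor$. If $k<n$, the bound $k_1\ge1$ suffices. Otherwise Theorem~\ref{thm:dim} bounds the error below by $W^{-2k/d}(c'/k)^k$, with $c'$ independent of $c$. This exceeds $\varepsilon$ when $c$ is small.
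\end{proof}

We turn to unbiased estimation. Consider a family of almost surely terminating algorithms, one for each dimension and each choice of data, with a random number $\K$ of rounds. Call it \emph{admissible for $\F_s$} if the following two conditions hold.
\begin{enumerate}[(a)]
\item For every $f\in\F_s$, the output has mean $\Pi(\varphi)$ and variance at most one constant $V$.
\item For each $a>0$, the probability that some round has more than $e^{ad}$ queries tends to $0$ as $d\to\infty$, uniformly in the data and $f$.
\end{enumerate}
For example, (b) holds if the expected work is polynomial in $d$. Let $\pi(k)$ be the supremum of $\PP(\K>k)$ over dimensions, data and $f\in\F_s$.

\begin{theorem}[Unbiased estimation]\label{thm:unbiased}
The following bounds hold for all sufficiently large $k$.
\begin{enumerate}[(i)]
\item Some admissible family for $\F_1$ has $\pi(k)\le(C\,m(1/k))^{2k}$. Every admissible family for $\F_1$ has $\pi(k)\ge(c\,m(1/k))^{2k}/(1+V)$.
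\item Let $s\ge2$ and let the jumps be bounded. Some admissible family for $\F_s$ has $\pi(k)\le e^{-\Lambda_c(k,n)}$. Every admissible family for $\F_s$ has $\pi(k)\ge e^{-\Lambda_C(k,n)}/(1+V)$.
\item Suppose that $\Sigma=0$ and $\int_{|x|\le1}|x|^\alpha\nu(dx)<\infty$ for some $\alpha\in(0,1)$. Then the optimal rate $\pi(k)\le(C/k)^{2k}$ for $\F_1$ is attained by an admissible family whose expected numbers of queries and of simulated jumps are bounded uniformly in $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Fix $k$ and take the chain of Proposition~\ref{prop:linear} or~\ref{prop:smooth}(ii), with signal $q$. Embed it in dimension $d$ with $D=\lfloor d/(2k+2)\rfloor$. Let $W=\lfloor e^{ad}\rfloor$, where $0<a<\log2/(2k+2)$. Let $S_0,S_1$ be the outputs for $\varsigma=0,1$, with the same $v$ and seed. Apply Lemma~\ref{lem:hide} to the algorithm stopped as soon as it attempts round $k+1$ or a round wider than $W$. As $d\to\infty$, condition (b) gives
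\[
\PP(S_0\ne S_1)\le\pi(k)+k^2W2^{1-D}+o(1)=\pi(k)+o(1).
\]
By unbiasedness and Cauchy--Schwarz,
\[
cq\le|\E(S_1-S_0)|\le(2\sqrt V+1)\,\PP(S_0\ne S_1)^{1/2}.
\]
Thus $\pi(k)\ge cq^2/(1+V)$. This gives both lower bounds, since $m(n/k)\asymp m(1/k)$.

\emph{Upper bounds in (i) and (ii).} For large $k$ let $\rho_k=(C\,\overline m(1/k))^k$, respectively $\rho_k=2e^{-\Lambda_c(k,n)}$. For a suitable width, independent of $d$, Algorithm~\ref{alg:fixed} gives a $k$-round estimator $S_k$ with error at most $\rho_k$. For the remaining $k$, including $k=0$, take $S_k=0$ and $\rho_k=1$. Use Algorithm~\ref{alg:random} with $Z_k=S_k-S_{k-1}$, the two terms being run side by side, and $b_k=\rho_k+\rho_{k-1}$. The means telescope to $\Pi(\varphi)$. The width is bounded by a random variable whose law does not depend on $d$, so (b) holds. Finally $\pi(k)\le C\sum_{j\ge k}j^2\rho_j^2$, which gives the stated bounds.

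\emph{Proof of (iii).} Here $m(t)\asymp t$. At level $l\ge1$, use the jump-adapted grid with $h=2^{-l}$ and $\delta=h^{1/\alpha}$. Its expected size is at most $C2^l$, and $\sigma_\delta^2\le Ch^{(2-\alpha)/\alpha}$. Between grid points $X^\delta$ is linear with bounded slope, so $\omega\le Ch$. Put $\beta=2\wedge((2-\alpha)/\alpha)>1$.

We first estimate $\gamma(\varphi)$ by mixed differences, as in multi-index Monte Carlo \cite{CDHJ}. Let $\Phi^{k,l}$ be $\Phi_\varphi$ evaluated at the $k$th Picard iterate at level $l$, all with the same $\theta$ and $X$. Set $\Phi^{k,l}=0$ if $k=0$ or $l=0$, and for $k,l\ge1$ let
\[
D_{k,l}=\Phi^{k,l}-\Phi^{k-1,l}-\Phi^{k,l-1}+\Phi^{k-1,l-1}.
\]
Let $\rho_k=(C/k)^k$ and $\rho_0=1$. Lemma~\ref{lem:euler}, Proposition~\ref{prop:picard} and the boundedness of $\Phi_\varphi$ give
\[
\E D_{k,l}^2\le C\big(2^{-\beta l}\wedge\rho_{k-1}\big).
\]
They also show that $\mu_k=\sum_l\E D_{k,l}$ satisfies $|\mu_k|\le C\rho_{k-1}$ and $\sum_k\mu_k=\gamma(\varphi)$.

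Draw $l$ with probability proportional to $2^{-(1+\beta)l/2}$, and divide $D_{k,l}$ by this probability. The result has mean $\mu_k$, takes $k$ rounds and has expected cost at most $Ck$. Choose $\eta\in(0,1)$ with $\beta(1-\eta)>(1+\beta)/2$. Since $x\wedge y\le x^{1-\eta}y^\eta$, its second moment is at most $C\rho_{k-1}^\eta$. Let $Z_k$ be the average of $\lceil\rho_{k-1}^{\eta-2}\rceil$ independent copies. Then $\|Z_k\|_2\le b_k:=C\rho_{k-1}$. Algorithm~\ref{alg:random} now gives an unbiased estimator of $\gamma(\varphi)$ with bounded variance and $\PP(\K>k)\le(C/k)^{2k}$. Its expected cost is at most
\[
C\sum_kk^3\big(\rho_{k-1}^\eta+\rho_{k-1}^2\big)<\infty .
\]

To pass to the ratio we use a randomized geometric series for $1/\gamma(1)$, as in \cite{Booth}. We have $0\le1-A^{-n}\gamma(1)\le1-A^{-2n}$. So the average $\overline\gamma$ of a fixed number of copies of our estimator of $\gamma(1)$ satisfies $\E(1-A^{-n}\overline\gamma)^2\le\vartheta^2$ for a constant $\vartheta\in(0,1)$. Draw $J\geq0$ with $\PP(J=j)=(1-\vartheta)\vartheta^j$, and return
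\[
\frac{A^{-n}\,\widehat\gamma(\varphi)}{(1-\vartheta)\vartheta^J}\prod_{i=1}^J\big(1-A^{-n}\overline\gamma_i\big),
\]
where the estimator $\widehat\gamma(\varphi)$ and the copies $\overline\gamma_i$ are independent and run side by side. The second moment is at most $C\sum_j\vartheta^j$, and the mean is $\gamma(\varphi)/\gamma(1)$. As $\E J<\infty$, the expected cost and the tail of $\K$ increase only by a constant factor.
\end{proof}

\section{Examples and Limitations}\label{sec:ex}

The exponent $\alpha_*$ in Corollary~\ref{cor:rounds} can be read off from \eqref{eq:m} and \eqref{eq:qv}. If $\Sigma\ne0$, then $[M]_t\ge ct$ and $\alpha_*=2$. Suppose instead that $\Sigma=0$ and $\nu(|x|>\delta)=\delta^{-\alpha+o(1)}$ as $\delta\to0$, with $0<\alpha<2$. Let $1\vee\alpha<p\le2$. Comparing the $\ell_2$ and $\ell_p$ norms of the jumps gives
\[
\E[M]_t^{1/2}\le\Big(\E\sum_{u\le t}|\Delta X_u|^p\Big)^{1/p}=O(t^{1/p}).
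\]
On the other hand $m(t)\ge ct$, and for $0<p<\alpha$ a jump larger than $t^{1/p}$ occurs before time $t$ with probability tending to one as $t\to0$. Hence $\alpha_*=1\vee\alpha$.

This covers the truncated stable measure of \cite{RJ}. With their value $\alpha=\frac12$, and in the setting of Corollary~\ref{cor:rounds}(i), the Lipschitz class needs $(1+o(1))\,\ell/\log\ell$ rounds. Theorem~\ref{thm:unbiased}(iii) also applies. By a union bound, $P$ independent replicates all finish within $(\frac12+o(1))\log P/\log\log P$ rounds with probability tending to one. Taking $P\asymp\varepsilon^{-2}$ gives an exactly unbiased estimate with root mean square error $\varepsilon$, an expected number of queries $O(\varepsilon^{-2})$, and, with probability tending to one, at most $(1+o(1))\,\ell/\log\ell$ rounds.

All these statements concern the worst case over a class of coefficients. The widths in our upper bounds grow exponentially with $n$, so the estimators are not proposed as substitutes for particle methods on long time series. The hard instances are degenerate, and we make no claim about uniformly elliptic subclasses. The upper bound for smooth coefficients is proved only for bounded jumps. The full dependence on the dimension is determined only for Lipschitz models with a drift term.

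\begin{thebibliography}{99}\small
\bibitem{ACV} Anari, N., Chewi, S. \& Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. \emph{Conference on Learning Theory}.
\bibitem{BZ} Bellen, A. \& Zennaro, M. (1989). Parallel algorithms for initial-value problems for difference and differential equations. \emph{J. Comput. Appl. Math.} \textbf{25}.
\bibitem{BJL} Blanchet, J., Jin, J. \& Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{Booth} Booth, T. E. (2007). Unbiased Monte Carlo estimation of the reciprocal of an integral. \emph{Nucl. Sci. Eng.} \textbf{156}.
\bibitem{CLL} Cass, T., Litterer, C. \& Lyons, T. (2013). Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} \textbf{41}.
\bibitem{CFJLV} Chada, N. K., Franks, J., Jasra, A., Law, K. J. H. \& Vihola, M. (2021). Unbiased inference for discretely observed hidden Markov model diffusions. \emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{9}.
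\bibitem{Chia} Chia, N.-H., Chung, K.-M., Hsieh, Y.-C., Lin, H.-H., Lin, Y.-T. \& Shen, Y.-C. (2023). On the impossibility of general parallel fast-forwarding of Hamiltonian simulation. \emph{Computational Complexity Conference}.
\bibitem{CDHJ} Crisan, D., Del Moral, P., Houssineau, J. \& Jasra, A. (2018). Unbiased multi-index Monte Carlo. \emph{Stoch. Anal. Appl.} \textbf{36}.
\bibitem{D11} Dereich, S. (2011). Multilevel Monte Carlo algorithms for L\'evy-driven SDEs with Gaussian correction. \emph{Ann. Appl. Probab.} \textbf{21}.
\bibitem{DH} Dereich, S. \& Heidenreich, F. (2011). A multilevel Monte Carlo algorithm for L\'evy-driven stochastic differential equations. \emph{Stochastic Process. Appl.} \textbf{121}.
\bibitem{Dog} Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
\bibitem{Gan} Gander, M. J. (2015). 50 years of time parallel time integration. In \emph{Multiple Shooting and Time Domain Decomposition Methods}. Springer.
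\bibitem{GH} Glynn, P. W. \& Heidelberger, P. (1991). Analysis of parallel replicated simulations under a completion time constraint. \emph{ACM Trans. Model. Comput. Simul.} \textbf{1}.
\bibitem{Kac} Kacewicz, B. Z. (1990). On sequential and parallel solution of initial value problems. \emph{J. Complexity} \textbf{6}.
\bibitem{MR} Marinelli, C. \& R\"ockner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. \emph{Expo. Math.} \textbf{34}.
\bibitem{McL} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} \textbf{17}.
\bibitem{Nem} Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} \textbf{10}.
\bibitem{Nie} Nievergelt, J. (1964). Parallel methods for integrating ordinary differential equations. \emph{Comm. ACM} \textbf{7}.
\bibitem{RG} Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} \textbf{63}.
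\bibitem{RJ} Ruzayqat, H. \& Jasra, A. (2021). Unbiased parameter inference for a class of partially observed L\'evy-process models. arXiv:2112.13874.
\bibitem{SL} Shen, R. \& Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. \emph{Advances in Neural Information Processing Systems}.
\bibitem{ZWS} Zhou, H., Wang, B. \& Sugiyama, M. (2025). The adaptive complexity of parallelized log-concave sampling. \emph{International Conference on Learning Representations}.
\end{thebibliography}

\end{document}
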